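\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Integer}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Nearly Optimal Proximal Incremental Aggregated Gradient Method for Every Known Markov Sampling Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

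\begin{abstract}
We ask how many component gradients are needed to minimize an average of $m$ smooth convex functions plus a strongly convex regularizer, when the components arrive along a known irreducible Markov chain. We give an accelerated aggregated gradient method that, after one initial pass, reaches expected relative error $\epsilon$ with $\order((K+H\sqrt Q)\log(Q/\epsilon))$ gradients. Here $Q$ is the condition number, $K$ is the largest expected wait for a component, and $H$ is an explicit measure of how much the expected waits change with the current state. For every such chain and every choice of smoothness constants, we prove a lower bound for all deterministic first-order methods in high dimension. For small $\epsilon$, the two bounds match up to a logarithmic factor, which is $\order(\log m)$ when the components are equally smooth. In that case, a random walk on a torus of fixed dimension at least five attains the complexity of independent sampling, although its mixing time is polynomial in $m$.
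\end{abstract}

\section{Introduction}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:goal}
  \min_{x\in\Real^n} F(x)\triangleq f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
in which each $f_i$ is convex with an $L_i$-Lipschitz gradient, $r$ is convex and possibly non-smooth, and $r$ or $f$ is $\mu$-strongly convex. We write $L=\frac1m\sum_iL_i$ and $Q=L/\mu$. At iteration $k$, an incremental method evaluates the gradient of a single component $i_k$. The order $i_0,i_1,\dots$ is imposed on the method, for example by a data stream or by a token that walks on a network.

The proximal incremental aggregated gradient (PIAG) method stores the latest gradient of every component, averages the stored gradients to form $g_k$, and sets
\[
  x_{k+1}=\prox_r^\eta(x_k-\eta g_k),\qquad \prox_r^\eta(y)\triangleq\argmin_x\Big\{\tfrac12\norm{x-y}^2+\eta r(x)\Big\}.
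\]
Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{vgo} proved that $\order(KQ\log(1/\epsilon))$ iterations suffice if no stored gradient is more than $K$ iterations old; see \cite{fj} for refinements. Holding the iterate fixed until every component has been seen, and then taking an accelerated step, improves $KQ$ to $K\sqrt Q$. The momentum method of \cite{dream} has the same dependence for a constant delay. For the cyclic order, where $K=m-1$, the product $m\sqrt Q$ cannot be improved \cite{ws}. For independent uniform samples the delays are again of order $m$, yet $m+\sqrt{mQ}$ suffices and is essentially optimal for equally smooth components \cite{lz,katyusha,ws}; unequal $L_i$ are treated in \cite{wz}. The size of the delays therefore does not determine the complexity.

Markov orders include both of these cases. Even \cite{even} analyzed an aggregated gradient method under Markov sampling, with a rate governed by the maximal hitting time. He also gave a lower bound of order (hitting time)$\,\times\sqrt Q$, in a model that prescribes only the smoothness of the sum. The linear rates of \cite{zhm} under Markov sampling are not accelerated. The methods of \cite{hendrikx,bez} spend about one mixing time on each update. We know of no earlier result that determines the complexity of a general chain with prescribed $L_i$.

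In this paper, we determine it up to a logarithmic factor. Let $\pi$ be the stationary distribution and let $h(i,j)$ be the expected hitting time of $j$ from $i$, with $h(j,j)=0$. Put $\nu_j=L_j/(mL)$, let $\Var_\nu$ denote the variance of a vector under the distribution $\nu$, and define
\begin{equation}\label{eq:KH}
\begin{gathered}
  c_j=\sum_i\pi_ih(i,j),\qquad \zeta(i,j)=h(i,j)-c_j,\\
  K=\max_{i,j}h(i,j),\qquad H^2=\max_i\,\max\Big\{\Var_\nu\big(\zeta(i,\cdot)\big),\ \frac{\nu_i}{\pi_i^2}\Big\}.
\end{gathered}
\end{equation}
The number $\zeta(i,j)$ is the change in the expected wait for $j$ on learning that the current index is $i$. Thus $K$ measures the length of the delays, and $H$ measures their predictable part. Suppose that $r$ is strongly convex and $Q\ge1$. We show that, for every irreducible chain and all small $\epsilon$, the number $T(\epsilon)$ of gradients that deterministic methods need in high dimension satisfies
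\begin{equation}\label{eq:summary}
  \Big(\frac K\ell+\frac{H\sqrt Q}{\sqrt\ell}\Big)\log\frac1\epsilon\ \lesssim\ T(\epsilon)\ \lesssim\ \big(K+H\sqrt Q\big)\log\frac1\epsilon,
  \qquad \ell\triangleq\log\frac6{\min_j\nu_j}.
\end{equation}
The hidden constants are absolute, and the chain need not be reversible or aperiodic. The upper bound also covers non-Markov orders with a known law. With additional logarithmic factors, it covers the setting of \cite{vgo}, in which $f$ is strongly convex instead of $r$.

For equal $L_i$, we have $H\asymp m$ for the cyclic order and $H=\sqrt m$ for independent uniform samples, in agreement with the known results. For other chains the gain can be polynomial in $m$. Consider the random walk on a $d$-dimensional torus with $m$ vertices. Up to logarithms, the coefficient of $\sqrt Q$ is at least $m$ if one waits for a full pass, and it is $m^{1/2+2/d}$ if one waits for the chain to mix and then uses an optimal method for independent samples. In contrast, $H\asymp m^{2/3}$ for $d=3$ and $H\asymp\sqrt m$ for every fixed $d\ge5$.

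Our bounds count gradient evaluations. The new method needs the expected waiting times as input and uses $\order(mn)$ arithmetic operations per iteration. We do not close the logarithmic gap in \eqref{eq:summary} in general.

The method estimates $x^*$ and the component gradients at $x^*$ together. Each sample gives a quadratic inequality for this unknown. The Hessians of these inequalities are in general indefinite, but their sum over the components is positive definite. The new step is to absorb their fluctuations into a metric that depends on the expected waits. This is a use of the Poisson equation, a classical tool for Markov noise \cite{bmp}, to define the method itself. Accumulating quadratic inequalities goes back to estimate sequences \cite{nesterov}. Separate query points for the components appear in \cite{lz,ssnm}, and our rule for choosing them has the form used in projective splitting \cite{je}. The lower bound divides Nesterov's chain function between two groups of components, as in \cite{as,even}. What is new there is the choice of the groups as level sets of $\zeta$.

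\section{Assumptions}
We take $m\ge2$. The first two assumptions concern the objective.

\begin{asmp}\label{a:smooth}\textbf{(Smooth Convex Components)}
Every $f_i:\Real^n\to\Real$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.
\end{asmp}

It is convenient to set $\phi_i=f_i/m$ and $\lambda_i=L_i/m=\nu_iL$, so that $f=\sum_i\phi_i$ and $\sum_i\lambda_i=L$. We will use the fact \cite[Theorem 2.1.5]{nesterov} that a convex function $\psi$ with a $\lambda$-Lipschitz gradient satisfies, for all $u,u'\in\Real^n$,
\begin{equation}\label{eq:interp}
  \psi(u')\ge\psi(u)+\ip{\nabla\psi(u)}{u'-u}+\frac1{2\lambda}\norm{\nabla\psi(u')-\nabla\psi(u)}^2 .
\end{equation}

\begin{asmp}\label{a:sc}\textbf{(Strongly Convex Regularizer)}
The function $r:\Real^n\to(-\infty,\infty]$ is proper, closed and $\mu$-strongly convex, with $0<\mu\le L$.
\end{asmp}

Under these assumptions, \eqref{eq:goal} has exactly one solution $x^*$, and $-\nabla f(x^*)\in\partial r(x^*)$. Corollary \ref{c:sum} treats the case in which $f$ is strongly convex instead of $r$.

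The remaining assumptions concern the order $(i_k)_{k\ge0}$. This is a random sequence in $\{1,\dots,m\}$, and the objective is fixed before it is drawn. Let $\cF_k$ be generated by $i_0,\dots,i_k$, and let $T_{j,k}=\min\{t\ge0:i_{k+t}=j\}$ be the wait for component $j$ at time $k$. Define the expected wait and the expected return time by
\[
  h_{j,k}\triangleq\E[T_{j,k}\mid\cF_k],\qquad a_k\triangleq1+\E[T_{i_k,k+1}\mid\cF_k].
\]

\begin{asmp}\label{a:wait}\textbf{(Bounded Expected Wait)}
Almost surely, $h_{j,k}\le K$ for all $j$ and $k$. The numbers $h_{j,k}$ and $a_k$ are available to the method at iteration $k$.
\end{asmp}

The bound is a version in conditional expectation of the bounded delay condition of \cite{vgo}. We have $T_{j,k+1}=T_{j,k}-1$ when $j\ne i_k$, and $h_{i_k,k}=0$. Hence
\begin{equation}\label{eq:poisson}
  \E[h_{j,k+1}\mid\cF_k]=h_{j,k}-1+a_k\one_{\{j=i_k\}}.
\end{equation}

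\begin{asmp}\label{a:fluct}\textbf{(Bounded Fluctuation)}
There are known constants $H$ and $c_1,\dots,c_m\in[0,K]$ such that, with $\zeta_{j,k}=h_{j,k}-c_j$ and $\bar\zeta_k=\sum_j\nu_j\zeta_{j,k}$, almost surely for all $k$,
\[
  \sum_{j=1}^m\nu_j(\zeta_{j,k}-\bar\zeta_k)^2\le H^2\qquad\text{and}\qquad\nu_{i_k}a_k^2\le H^2 .
\]
\end{asmp}

Assumption \ref{a:wait} always allows the choice $c_j=0$ and $H=K+1$. The purpose of Assumption \ref{a:fluct} is that $H$ can be much smaller.

\begin{asmp}\label{a:markov}\textbf{(Markov Order)}
The order is a Markov chain on $\{1,\dots,m\}$ with a known irreducible transition matrix $P$, started from its stationary distribution $\pi$.
\end{asmp}

For an irreducible chain with any initial distribution, $h_{j,k}=h(i_k,j)$ and $a_k=1/\pi_{i_k}$. Assumptions \ref{a:wait} and \ref{a:fluct} then hold with the constants in \eqref{eq:KH}, and we always use these constants for Markov orders. Assumption \ref{a:markov} is not needed for the convergence theorem.

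\section{Main Results}
We first define the method and prove its rate of convergence. We then prove the lower bound and evaluate both bounds for several orders. Throughout, $r(x_0)<\infty$ and
\[
  F_k\triangleq F(x_k)-F(x^*),\qquad N\triangleq K+H\sqrt Q,\qquad \eta\triangleq\frac1{\sqrt{\mu L}}.
\]

The method maintains an estimate $w_k=(z_k,y_{1,k},\dots,y_{m,k})$ of $w^*=(x^*,y_1^*,\dots,y_m^*)$, where $y_j^*=\nabla\phi_j(x^*)$. For $\delta=(\delta_0,\delta_1,\dots,\delta_m)\in(\Real^n)^{m+1}$, write $\delta_+=\sum_{j=1}^m\delta_j$ and define the quadratic forms
\begin{align*}
  B_j(\delta)&=\frac{\nu_j\mu}2\norm{\delta_0}^2+\frac1{2\lambda_j}\norm{\delta_j}^2+\ip{\nu_j\delta_+-\delta_j}{\delta_0},\\
  D(\delta)&=\sum_{j=1}^mB_j(\delta)=\frac\mu2\norm{\delta_0}^2+\sum_{j=1}^m\frac1{2\lambda_j}\norm{\delta_j}^2,\\
  M_k(\delta)&=4ND(\delta)+\sum_{j=1}^m\zeta_{j,k}B_j(\delta).
\end{align*}
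The method also stores the last query point $u_{j,k}$ of each component and the gradient $v_{j,k}=\nabla\phi_j(u_{j,k})$. Like PIAG, it starts from a full table of gradients:
\[
  z_0=u_{j,0}=x_0,\qquad y_{j,0}=v_{j,0}=\nabla\phi_j(x_0).
\]

Iteration $k$ has three steps. In these steps and in their analysis, we abbreviate $i=i_k$ and $a=a_k$. The first is a proximal step along the aggregated gradient $g_k=\sum_jy_{j,k}$:
\begin{equation}\label{eq:step1}
  x_{k+1}=\prox_r^\eta(z_k-\eta g_k),\qquad s_k=\frac{z_k-x_{k+1}}\eta-g_k\in\partial r(x_{k+1}).
\end{equation}
The second evaluates one gradient and leaves $(u_{j,k},v_{j,k})$ unchanged for $j\ne i$:
\begin{equation}\label{eq:step2}
  \hat z_k=z_k+\frac N{a\lambda_i}(y_{i,k}-v_{i,k}),\qquad u_{i,k+1}=\frac{Nu_{i,k}+a\hat z_k}{N+a},\qquad v_{i,k+1}=\nabla\phi_i(u_{i,k+1}).
\end{equation}
The third updates the estimate:
\begin{equation}\label{eq:step3}
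  w_{k+1}=\argmin_w\big\{M_k(w-w_k)+a\,q_k(w)\big\},
\end{equation}
where, for $w=(z,y_1,\dots,y_m)$ and $y_+=\sum_jy_j$,
\begin{equation}\label{eq:q}
\begin{aligned}
  q_k(w)={}&\frac1{2\lambda_i}\norm{y_i-v_{i,k+1}}^2-\ip{y_i-v_{i,k+1}}{z-\hat z_k}\\
  &+\nu_i\Big[\frac\mu2\norm{z-x_{k+1}}^2+\ip{y_++s_k}{z-x_{k+1}}\Big].
\end{aligned}
\end{equation}
The quadratic part of $q_k$ is $B_i$, so the quadratic part of the objective in \eqref{eq:step3} is $M_k+aB_i$. The first lemma shows that this form is positive definite, so that $w_{k+1}$ is well defined. The form couples each $y_j$ only to $z$, and does so with scalar coefficients. Hence \eqref{eq:step3} can be solved in $\order(mn)$ operations.

\begin{lem}\label{l:metric}
Under Assumptions \ref{a:smooth}--\ref{a:fluct},
\[
  3ND\le M_k\le5ND\qquad\text{and}\qquad M_k+aB_i=\E[M_{k+1}\mid\cF_k]+D .
\]
\end{lem}

\begin{proof}
Omitting the index $k$, we have
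\[
  \sum_j\zeta_jB_j(\delta)=\frac{\bar\zeta\mu}2\norm{\delta_0}^2+\sum_j\frac{\zeta_j}{2\lambda_j}\norm{\delta_j}^2-\sum_j(\zeta_j-\bar\zeta)\ip{\delta_j}{\delta_0}.
\]
Since $|\zeta_j|\le K$, the first two terms together have absolute value at most $KD(\delta)$. By the Cauchy--Schwarz inequality, the last term has absolute value at most
\[
  \Big(\sum_j\lambda_j(\zeta_j-\bar\zeta)^2\Big)^{1/2}\Big(\sum_j\frac{\norm{\delta_j}^2}{\lambda_j}\Big)^{1/2}\norm{\delta_0}
  \le H\sqrt Q\,\Big(\sum_j\frac{\norm{\delta_j}^2}{\lambda_j}\Big)^{1/2}\sqrt\mu\norm{\delta_0}\le H\sqrt Q\,D(\delta).
\]
Thus $|M_k-4ND|\le ND$. For the identity, multiply \eqref{eq:poisson} by $B_j$ and sum over $j$.
\end{proof}

The next two lemmas bound $q_k$ from above at $w^*$ and from below everywhere. They involve the nonnegative quantities
\[
  \psi_j(u)\triangleq\phi_j(u)-\phi_j(x^*)-\ip{y_j^*}{u-x^*},\qquad G_k\triangleq\frac N{2\lambda_i}\norm{v_{i,k+1}-v_{i,k}}^2 .
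\]

\begin{lem}\label{l:upper}
Under Assumptions \ref{a:smooth}--\ref{a:fluct},
\[
  a\,q_k(w^*)+G_k\le N\psi_i(u_{i,k})-(N+a)\psi_i(u_{i,k+1}).
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:interp} to $\psi_i$ at $u=u_{i,k+1}$, once with $u'=u_{i,k}$ and once with $u'=x^*$. Add the two inequalities with weights $N$ and $a$. Since $\psi_i(x^*)=0$ and $Nu_{i,k}+ax^*-(N+a)u_{i,k+1}=a(x^*-\hat z_k)$, we obtain
\[
  N\psi_i(u_{i,k})\ge(N+a)\psi_i(u_{i,k+1})+G_k+\frac a{2\lambda_i}\norm{y_i^*-v_{i,k+1}}^2-a\ip{y_i^*-v_{i,k+1}}{x^*-\hat z_k}.
\]
It remains to check that the bracket in \eqref{eq:q} is nonpositive at $w^*$. We have $s_k\in\partial r(x_{k+1})$ and $-y_+^*\in\partial r(x^*)$, so strong convexity gives $\ip{y_+^*+s_k}{x^*-x_{k+1}}\le-\mu\norm{x^*-x_{k+1}}^2$, as required.
\end{proof}

\begin{lem}\label{l:lower}
Under Assumptions \ref{a:smooth}--\ref{a:fluct}, the following hold for every $w=(z,y_1,\dots,y_m)$, with $\delta=w-w_k$:
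\begin{align}
  \norm{\delta_0-\eta\delta_+}^2&\le\frac4\mu D(\delta),\label{eq:low1}\\
  \ip{y_++s_k}{z-x_{k+1}}&\ge-\sqrt Q\,D(\delta),\label{eq:low2}\\
  a\,q_k(w)+G_k&\ge-3ND(\delta).\label{eq:low3}
\end{align}
\end{lem}

\begin{proof}
We have $\norm{\delta_+}^2\le L\sum_j\norm{\delta_j}^2/\lambda_j$ and $\eta^2L=1/\mu$. Combining these with $\norm{\delta_0-\eta\delta_+}^2\le2\norm{\delta_0}^2+2\eta^2\norm{\delta_+}^2$ gives \eqref{eq:low1}.

Let $d=z_k-x_{k+1}$. By \eqref{eq:step1}, $y_++s_k=\delta_++d/\eta$. The inequality $\ip{b}{b'}\ge-\frac14\norm{b-b'}^2$ now yields
\[
  \ip{y_++s_k}{z-x_{k+1}}=\frac1\eta\ip{d+\eta\delta_+}{d+\delta_0}\ge-\frac1{4\eta}\norm{\delta_0-\eta\delta_+}^2\ge-\frac{D(\delta)}{\eta\mu},
\]
which is \eqref{eq:low2}.

For \eqref{eq:low3}, put $\alpha=y_{i,k}-v_{i,k+1}$, $\beta=y_{i,k}-v_{i,k}$ and $\theta=(a\lambda_i/N)\delta_0$. By \eqref{eq:step2}, $a(z-\hat z_k)=(N/\lambda_i)(\theta-\beta)$. Therefore
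\begin{align*}
  G_k-a\ip{y_i-v_{i,k+1}}{z-\hat z_k}
  &=\frac N{2\lambda_i}\Big(\norm{\alpha-\beta}^2+2\ip{\alpha+\delta_i}{\beta-\theta}\Big)\\
  &=\frac N{2\lambda_i}\Big(\norm{\alpha-\theta}^2+\norm{\beta+\delta_i}^2-\norm{\theta+\delta_i}^2\Big)\\
  &\ge-\frac{a^2\lambda_i}N\norm{\delta_0}^2-\frac N{\lambda_i}\norm{\delta_i}^2\ \ge\ -2ND(\delta).
\end{align*}
The last step uses $a^2\lambda_i=a^2\nu_iL\le H^2Q\mu\le N^2\mu$. The two squared norms in \eqref{eq:q} are nonnegative. By \eqref{eq:low2}, the remaining term of $a\,q_k(w)$ is at least $-a\nu_i\sqrt Q\,D(\delta)$. This is at least $-ND(\delta)$, because $a\nu_i\le a\sqrt{\nu_i}\le H$.
\end{proof}

These three lemmas give the first main theorem. In its rate, the wait $K$ enters additively and only $H$ multiplies $\sqrt Q$.

\begin{thm}\label{t:upper}
Under Assumptions \ref{a:smooth}--\ref{a:fluct}, the method \eqref{eq:step1}--\eqref{eq:step3} satisfies, for all $k\ge0$,
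\begin{equation}\label{eq:rate}
  \E F_{k+1}\le7Q\left(1+\frac1{5(K+H\sqrt Q)}\right)^{-k}F_0 .
\end{equation}
The point $x_{k+1}$ is computed from the initial table and $k$ further component gradients.
\end{thm}

\begin{proof}
Consider the Lyapunov function
\[
  \Phi_k=M_k(w^*-w_k)+\sum_j(N+h_{j,k})\psi_j(u_{j,k}).
\]
By Lemma \ref{l:metric} and \eqref{eq:low3}, the quadratic function $w\mapsto M_k(w-w_k)+a\,q_k(w)+G_k$ is nonnegative. Its minimizer is $w_{k+1}$ and its quadratic part is $M_k+aB_i$. Evaluating it at $w^*$ gives
\[
  (M_k+aB_i)(w^*-w_{k+1})\le M_k(w^*-w_k)+a\,q_k(w^*)+G_k .
\]
We apply Lemma \ref{l:upper} to the right-hand side. Since $h_{i,k}=0$, the result is
\[
  (M_k+aB_i)(w^*-w_{k+1})+\sum_j\big(N+h_{j,k}+a\one_{\{j=i\}}\big)\psi_j(u_{j,k+1})\le\Phi_k .
\]
The vectors $w_{k+1}$ and $u_{j,k+1}$ are $\cF_k$-measurable. By Lemma \ref{l:metric} and \eqref{eq:poisson}, the left-hand side therefore equals
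\[
  \E[\Phi_{k+1}\mid\cF_k]+R_{k+1},\qquad\text{where}\quad R_{k+1}=D(w^*-w_{k+1})+\sum_j\psi_j(u_{j,k+1}).
\]
We have $M_{k+1}\le5ND$ and $N+h_{j,k+1}\le2N$, so $\Phi_{k+1}\le5NR_{k+1}$. Hence
\begin{equation}\label{eq:contract}
  \Big(1+\frac1{5N}\Big)\E[\Phi_{k+1}\mid\cF_k]\le\Phi_k .
\end{equation}

To bound $\Phi_0$, note that for every $x$,
\begin{equation}\label{eq:split}
  F(x)-F(x^*)=\sum_j\psi_j(x)+\big[r(x)-r(x^*)+\ip{y_+^*}{x-x^*}\big].
\end{equation}
The bracket is at least $\frac\mu2\norm{x-x^*}^2$, and \eqref{eq:interp} gives $\psi_j(x_0)\ge\frac1{2\lambda_j}\|y_{j,0}-y_j^*\|^2$. It follows that $D(w^*-w_0)\le F_0$ and $\sum_j\psi_j(x_0)\le F_0$, so $\Phi_0\le7NF_0$.

Finally, let $\delta=w^*-w_k$. We have $x^*=\prox_r^\eta(x^*-\eta y_+^*)$, and the proximal map is nonexpansive, so $\norm{x_{k+1}-x^*}\le\norm{\delta_0-\eta\delta_+}$. Using \eqref{eq:split}, \eqref{eq:low1}, \eqref{eq:low2} and $Q\ge1$, we get
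\[
  F_{k+1}\le\frac L2\norm{x_{k+1}-x^*}^2+\ip{s_k+y_+^*}{x_{k+1}-x^*}\le\big(2Q+\sqrt Q\big)D(\delta)\le\frac QN\,\Phi_k .
\]
Together with \eqref{eq:contract} and the bound on $\Phi_0$, this proves \eqref{eq:rate}.
\end{proof}

A standard outer loop of proximal point steps transfers the theorem to the strong convexity assumption of \cite{vgo}. The next bound includes the cost of building the gradient tables.

\begin{corr}\label{c:sum}
Let Assumptions \ref{a:smooth}, \ref{a:wait} and \ref{a:fluct} hold. Let $r$ be proper, closed and convex, and let $f$ be $\mu$-strongly convex. For $0<\epsilon\le1/2$, a point $\hat x$ with $\E F(\hat x)-F(x^*)\le\epsilon F_0$ can be found in an expected number of iterations that is
\[
  \order\Big(\big(K\log m+(K+H\sqrt Q)\log(2Q)\big)\log(1/\epsilon)\Big).
\]
\end{corr}

\begin{proof}
We work in stages. A stage starts from a point $\bar x$ and queries at $\bar x$ until every component has appeared. By Markov's inequality, a given component is absent from a block of $\lceil2K\rceil$ iterations with conditional probability at most $1/2$. The pass thus needs more than $t$ blocks with probability at most $m2^{-t}$, and its expected length is $\order(K\log m)$.

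Conditionally on the history up to the end of the pass, the rest of the order satisfies Assumptions \ref{a:wait} and \ref{a:fluct} with the same constants. Run the method from $\bar x$ on $\bar F=F+\frac\mu2\norm{\cdot-\bar x}^2$, with the quadratic term added to $r$. Take $k=\lceil(5N+1)\log(28Q)\rceil$ in \eqref{eq:rate}. The output $x^+$ satisfies
\[
  \E F(x^+)\le\min\bar F+\tfrac14\big(F(\bar x)-\min\bar F\big).
\]
By strong convexity, $\min\bar F\le\bar F\big(\frac{\bar x+x^*}2\big)\le\frac12\big(F(\bar x)+F(x^*)\big)$. Each stage therefore multiplies the expected suboptimality by at most $5/8$.
\end{proof}

We now turn to the lower bound, under Assumption \ref{a:markov}. A \emph{deterministic method with $T$ iterations} is given $P$, the $L_j$, $\mu$, the function $r$, the point $x_0$, and the value and gradient of every $f_j$ at $x_0$. At iteration $k=0,\dots,T-1$, it chooses a point $p_k\in\Real^n$ and receives $f_{i_k}(p_k)$ and $\nabla f_{i_k}(p_k)$. It then outputs a point $p_T$. Each $p_k$ may be any function of the given data, the earlier answers, and the whole sequence $i_0,\dots,i_{T-1}$.

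The hard instances reveal a new direction only when the order alternates between two sets. Given nonempty sets $S,S'\subseteq\{1,\dots,m\}$, let $S_t=S$ for odd $t$ and $S_t=S'$ for even $t$. Count the alternations by
\[
  J_0=0,\qquad J_{k+1}=J_k+\one_{\{i_k\in S_{J_k+1}\}}.
\]
We call a triple $(S,S',\Delta)$ \emph{admissible} in either of the following cases:
\begin{itemize}
\item[(a)] $S=S'=\{i\}$ and $\Delta=1/\pi_i$, for some $i$;
\item[(b)] $S=\{j:\zeta(i,j)\le\alpha\}$ and $S'=\{j:\zeta(i,j)\ge\alpha+\Delta\}$ are both nonempty, for some $i$, some $\alpha\in\Real$ and some $\Delta>0$.
\end{itemize}
The \emph{mass} of the triple is $\sigma=\min\{\nu(S),\nu(S')\}$. Let $W$ be the largest value of $\Delta\sqrt\sigma$ over admissible triples. It is attained, because in case (b) we may take $\alpha$ and $\alpha+\Delta$ to be values of $\zeta(i,\cdot)$.

The following lemma shows that the order alternates slowly between the sets of an admissible triple.

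\begin{lem}\label{l:cross}
Under Assumption \ref{a:markov}, every admissible triple satisfies $\E J_T\le1+2T/\Delta$.
\end{lem}

\begin{proof}
In case (a), $\E J_T=\pi_iT$. For case (b), we use the fundamental matrix $Z=(I-P+\one\pi^\top)^{-1}-\one\pi^\top$, which satisfies $Z\one=0$ and $Z(I-P)=I-\one\pi^\top$. By \eqref{eq:poisson}, $(I-P)h(\cdot,j)=\one-\one_{\{j\}}/\pi_j$. Multiplying by $Z$ gives the classical identity
\begin{equation}\label{eq:Z}
  \zeta(i,j)=-Z(i,j)/\pi_j .
\end{equation}
Let $P^*(l,j)=\pi_jP(j,l)/\pi_l$ be the transition matrix of the reversed chain. Since $ZP=Z-I+\one\pi^\top$,
\begin{equation}\label{eq:drift}
  \sum_jP^*(l,j)\zeta(i,j)=-\frac{(ZP)(i,l)}{\pi_l}=\zeta(i,l)-1+\frac{\one_{\{l=i\}}}{\pi_i}\ge\zeta(i,l)-1 .
\end{equation}

Let $U_T$ be the largest $u$ for which there are times $0\le k_1<k_1'<\dots<k_u<k_u'<T$ with $i_{k_t}\in S$ and $i_{k_t'}\in S'$ for all $t$. Then $J_T\le2U_T+1$. Moreover, $U_T$ is the number of downcrossings of $[\alpha,\alpha+\Delta]$ by the reversed sequence $Y_t=\zeta(i,i_{T-1-t})$, $0\le t<T$.

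Let $C_t=1$ if there is an $s\le t$ such that $Y_s\ge\alpha+\Delta$ and $Y_s,\dots,Y_t$ all exceed $\alpha$, and let $C_t=0$ otherwise. In the sum $\sum_{t=0}^{T-2}C_t(Y_{t+1}-Y_t)$, every completed downcrossing contributes at most $-\Delta$, and an unfinished one contributes at most $2K$. By \eqref{eq:drift}, the sum has expectation at least $-T$. Hence $\E U_T\le(T+2K)/\Delta$.

Crossings in disjoint time blocks can be concatenated, so stationarity gives $b\,\E U_T\le\E U_{bT}$ for every integer $b\ge1$. Letting $b\to\infty$ yields $\E U_T\le T/\Delta$.
\end{proof}

The next lemma shows that admissible triples detect both $H$ and $K$. Write $\nu_{\min}=\min_j\nu_j$ and recall that $\ell=\log(6/\nu_{\min})$.

\begin{lem}\label{l:weak}
Under Assumption \ref{a:markov}, $H^2\le2\ell W^2$, and some admissible triple has $\Delta\ge K/2$.
\end{lem}

\begin{proof}
Case (a) gives $\nu_i/\pi_i^2\le W^2$. Fix $i$, and let $\alpha$ be a median of $\zeta(i,\cdot)$ under $\nu$. Suppose that $S'=\{j:\zeta(i,j)\ge\alpha+\Delta\}$ is nonempty for some $\Delta>0$. Together with $S=\{j:\zeta(i,j)\le\alpha\}$, it forms an admissible triple of mass $\nu(S')$, because $\nu(S)\ge1/2$. Thus $\nu_{\min}\le\nu(S')\le W^2/\Delta^2$. The same argument applies below the median. Consequently, $\nu\{j:|\zeta(i,j)-\alpha|\ge\Delta\}$ is at most $2W^2/\Delta^2$, and it vanishes for $\Delta>W/\sqrt{\nu_{\min}}$. Integrating this tail bound gives
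\[
  \Var_\nu\big(\zeta(i,\cdot)\big)\le W^2+\int_W^{W/\sqrt{\nu_{\min}}}\frac{4W^2}\Delta\,d\Delta=W^2\Big(1+2\log\frac1{\nu_{\min}}\Big)\le2\ell W^2 .
\]
For the second claim, choose $i$ and $j$ with $h(i,j)=K$. Then
\[
  \big[\zeta(i,j)-\zeta(i,i)\big]+\big[\zeta(j,i)-\zeta(j,j)\big]=h(i,j)+h(j,i)\ge K .
\]
So one of the rows $\zeta(i,\cdot)$ and $\zeta(j,\cdot)$ has two entries that differ by at least $K/2$.
\end{proof}

We can now prove the second main theorem, which applies to each chain separately.

\begin{thm}\label{t:lower}
Let Assumption \ref{a:markov} hold. Fix $L_1,\dots,L_m>0$, $0<\mu\le L$, $T\ge0$ and $n>(T+1)(m^T+1)$. For every deterministic method with $T$ iterations, there is a quadratic instance on $\Real^n$ that satisfies Assumptions \ref{a:smooth} and \ref{a:sc}, has $x_0=0$ and $F_0>0$, and for which
\begin{equation}\label{eq:lb}
  \E F(p_T)-F(x^*)\ge\exp\Big(-4\ell-\frac{8T}{\underline N}\Big)F_0,\qquad \underline N\triangleq\max\Big\{\frac K\ell,\ W\sqrt Q\Big\}.
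\end{equation}
\end{thm}

\begin{proof}
Fix an admissible triple of mass $\sigma$, and put $\kappa=\sigma Q/4$. Let $\rho=e^{-\gamma}$, where $\gamma>0$ solves $\kappa(e^\gamma+e^{-\gamma}-2)=1$. Since $\gamma^2\le1/\kappa$ and $e^\gamma\le2+1/\kappa\le6/\nu_{\min}$, we have
\begin{equation}\label{eq:gamma}
  \gamma\le\min\Big\{\frac2{\sqrt{\sigma Q}},\ \ell\Big\}.
\end{equation}

\emph{The instance.} Let $e_0,\dots,e_{T+1}$ be orthonormal vectors, chosen below, and write $\xi_t=\ip{e_t}x$. Define
\[
  A_t(x)=(\xi_t-\xi_{t-1})^2\quad(1\le t\le T+1),\qquad A_{T+2}(x)=(1-\rho)\xi_{T+1}^2,
\]
and set $f_j=m\phi_j$, where
\[
  \phi_j(x)=\frac{\kappa\mu}2\sum_{t:\,j\in S_t}\frac{\nu_j}{\nu(S_t)}A_t(x),\qquad r(x)=\frac\mu2\norm x^2-\xi_0 .
\]
We have $\sum_tA_t(x)\le4\norm x^2$. So $\phi_j$ is convex and its Hessian has norm at most $4\kappa\mu\nu_j/\sigma=\lambda_j$, as required. Also, $f=\frac{\kappa\mu}2\sum_tA_t$.

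By the choice of $\rho$, the optimality conditions are solved by $x^*=\sum_t\xi_t^*e_t$ with $\xi_t^*=\rho^t\xi_0^*$ and $\xi_0^*=1/\big(\mu(1+\kappa(1-\rho))\big)$. Downward induction from $t=T+1$, using $\kappa(1-\rho)^2=\rho$, shows that
\[
  \sum_{s\ge t}(\xi_s^*)^2+\kappa\sum_{s>t}A_s(x^*)=\big(1+\kappa(1-\rho)\big)(\xi_t^*)^2\qquad(0\le t\le T+1).
\]
Moreover, $F(x)-F(x^*)=\frac\mu2\big(\norm{x-x^*}^2+\kappa\sum_sA_s(x-x^*)\big)$. It follows that $F_0=\frac\mu2(1+\kappa(1-\rho))(\xi_0^*)^2$ and that, for $0\le t\le T+1$,
\begin{equation}\label{eq:tail}
  F(x)-F(x^*)\ge\rho^{2t}F_0\qquad\text{whenever } x\perp e_t,\dots,e_{T+1}.
\end{equation}

\emph{Choice of the directions.} Fix any unit vector $e_0$. This determines all data given to the method at the start, because every $f_j$ and $\nabla f_j$ vanishes at $0$. If $p_k$ is orthogonal to every $e_t$ with $t>J_k$, then the value and gradient of $f_{i_k}$ at $p_k$ are given by formulas that involve only $e_0,\dots,e_{J_{k+1}}$. For each of the $m^T$ sequences $i_0,\dots,i_{T-1}$, run the method and answer its queries by these formulas.

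Suppose that $e_0,\dots,e_{t-1}$ have been chosen. In every run, this determines all points $p_k$, $0\le k\le T$, with $J_k<t$. Choose a unit vector $e_t$ orthogonal to these points and to $e_0,\dots,e_{t-1}$. There are at most $(T+1)(m^T+1)<n$ constraints, so this is possible. When all directions have been chosen, every $p_k$ in every run is orthogonal to all $e_t$ with $t>J_k$. Hence all answers were correct for a single instance, which does not depend on the realized order.

\emph{The bound.} We apply \eqref{eq:tail} to $p_T$ with $t=J_T+1\le T+1$. Jensen's inequality and Lemma \ref{l:cross} give
\[
  \E F(p_T)-F(x^*)\ge e^{-2\gamma(\E J_T+1)}F_0\ge\exp\Big(-4\gamma-\frac{4\gamma T}\Delta\Big)F_0 .
\]
By \eqref{eq:gamma}, $4\gamma\le4\ell$. A triple that attains $W$ has $4\gamma/\Delta\le8/(W\sqrt Q)$, and the triple with $\Delta\ge K/2$ from Lemma \ref{l:weak} has $4\gamma/\Delta\le8\ell/K$. Taking the better of the two proves \eqref{eq:lb}.
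\end{proof}

The two theorems combine into the characterization stated in the introduction. For given $P$, $L_1,\dots,L_m$ and $\mu$, let $T(\epsilon)$ be the least $T$ with the following property: in every dimension, some deterministic method with $T$ iterations achieves $\E F(p_T)-F(x^*)\le\epsilon F_0$ on all instances that satisfy Assumptions \ref{a:smooth} and \ref{a:sc}.

\begin{corr}\label{c:main}
Let Assumption \ref{a:markov} hold, let $Q\ge1$, and let $0<\epsilon\le\min\{e^{-8\ell},1/(7Q)\}$. Then
\[
  \frac{\underline N}{16}\log\frac1\epsilon\ \le\ T(\epsilon)\ \le\ \Big\lceil12\big(K+H\sqrt Q\big)\log\frac1\epsilon\Big\rceil,
  \qquad\text{and}\qquad \underline N\ge\max\Big\{\frac K\ell,\ \frac{H\sqrt Q}{\sqrt{2\ell}}\Big\}.
\]
The two bounds on $T(\epsilon)$ differ by a factor $\order(\ell)$, and by a factor $\order(\sqrt\ell)$ if $Q\ge1/\nu_{\min}$.
\end{corr}

\begin{proof}
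By Theorem \ref{t:upper}, any $T\ge(5N+1)\log(7Q/\epsilon)$ suffices. This quantity is at most $12N\log(1/\epsilon)$, because $N\ge1$ and $7Q\le1/\epsilon$. By Theorem \ref{t:lower},
\[
  8T(\epsilon)/\underline N\ge\log(1/\epsilon)-4\ell\ge\tfrac12\log(1/\epsilon).
\]
The bound on $\underline N$ follows from Lemma \ref{l:weak}. That lemma also gives $K\le2W/\sqrt{\nu_{\min}}$. Hence $N\le(2+\sqrt{2\ell})W\sqrt Q$ when $Q\ge1/\nu_{\min}$.
\end{proof}

The last corollary evaluates $K$ and $H$ for random walks on abelian groups. The spectral sum in it has appeared in another context. For lazy, reversible, transitive chains, its square root is comparable to the expected time until the paths of two independent copies intersect \cite{psss}.

\begin{corr}\label{c:examples}
Let all $L_i$ be equal, and let the order be a stationary irreducible random walk on an abelian group with $m$ elements. If $1,\beta_2,\dots,\beta_m$ are the eigenvalues of $P$, then
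\[
  H^2=\max\Big\{m,\ \sum_{t=2}^m|1-\beta_t|^{-2}\Big\}.
\]
In particular, $K$ and $H$ have the following orders of magnitude, with constants that depend only on $d$.
\begin{center}\upshape
\begin{tabular}{lcc}
\hline
Order & $K$ & $H$\\
\hline
independent and uniform & $m$ & $\sqrt m$\\
cyclic & $m$ & $m$\\
simple random walk on $\Integer_s^d$, $d=1$ & $m^2$ & $m^2$\\
simple random walk on $\Integer_s^d$, $d=2$ & $m\log m$ & $m$\\
simple random walk on $\Integer_s^d$, $d=3$ & $m$ & $m^{2/3}$\\
simple random walk on $\Integer_s^d$, $d=4$ & $m$ & $\sqrt{m\log m}$\\
simple random walk on $\Integer_s^d$, $d\ge5$ & $m$ & $\sqrt m$\\
\hline
\end{tabular}
\end{center}
For fixed $d\ge5$, $Q\ge m$ and $\epsilon$ as in Corollary \ref{c:main}, we have $T(\epsilon)\asymp\sqrt{mQ}\log(1/\epsilon)$, as for independent uniform sampling.
\end{corr}

\begin{proof}
Here $\nu$ and $\pi$ are uniform, so $\nu_i/\pi_i^2=m$. By \eqref{eq:Z} and $Z\one=0$, we have $\Var_\nu(\zeta(i,\cdot))=m\sum_jZ(i,j)^2$. All rows of $Z$ have the same norm, so this is the squared Frobenius norm of $Z$. The characters of the group form an orthogonal eigenbasis of $Z$, with eigenvalues $0$ and $1/(1-\beta_t)$. This proves the formula for $H$.

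For independent sampling, $\beta_t=0$ and $K=m$. For the cyclic order, $K=m-1$, and each row of $h$ is a permutation of $0,\dots,m-1$, with variance $(m^2-1)/12$.

On $\Integer_s^d$, where $m=s^d$, index the characters by $l\in\Integer^d\cap(-s/2,s/2]^d$. Then
\[
  1-\beta_l=\frac1d\sum_{t=1}^d\Big(1-\cos\frac{2\pi l_t}s\Big)\asymp\frac{\norm l^2}{s^2}.
\]
In this case $Z$ is symmetric and positive semidefinite with a constant diagonal. By \eqref{eq:Z}, $c_j=\tr Z$ and $h(i,j)=m\big(Z(j,j)-Z(i,j)\big)\le2\tr Z$. Hence
\[
  K\asymp\tr Z\asymp s^2\sum_{l\ne0}\norm l^{-2},\qquad H^2\asymp m+s^4\sum_{l\ne0}\norm l^{-4},
\]
and evaluating the two sums gives the table. The final claim follows from Corollary \ref{c:main}, because the triples in case (a) give $W\ge\sqrt m$.
\end{proof}

\end{document}
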